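\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,bbm}
\usepackage[margin=1in]{geometry}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}
\usepackage[round]{natbib}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\ran}{range}
\DeclareMathOperator{\mar}{mar}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\I}{\mathcal{I}}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\title{The price of unknown spatial dependence in Gaussian changepoint estimation with heterogeneous missingness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the estimation of a single change in mean in $n$ independent $p$-variate Gaussian vectors with an arbitrary, unknown covariance matrix, when entries are missing completely at random, independently and with coordinate-specific probabilities. An oracle who knows the means and the covariance incurs an error of order $1/\I$, where $\I$ is the expectation of the truncated squared Mahalanobis length of the observed part of the change. Let $s$ and $m$ be the expected numbers of observed and missing coordinates at a time point, and suppose that the change affects $k$ coordinates and lies at distance $n\tau$ from the boundary. We construct an adaptive estimator that attains the oracle error, whatever the condition number, once $\I$ exceeds $k/(n\tau)+(p+sm)/n$ by logarithmic factors. This threshold is sharp up to such factors, provided that the number of observed coordinates has variance at least a constant multiple of $\log n$, that no coordinate is observed too rarely, and that $k\geq p/(2s)$. In particular, losing any fixed fraction of the entries raises the worst-case sample size from at most about $p$ to about $p^2$. Our first estimator is not computationally efficient. A second runs in polynomial time, and meets the same threshold when the average observation probability is bounded away from zero, $\tau\geq 1/(1+m)$, and the means, the covariance and its inverse are polynomially bounded.
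\end{abstract}

\textit{Key words}: changepoint estimation; missing data; spatial dependence; adaptation; minimax lower bound

\section{Introduction}

Series that are monitored together are seldom independent. Neighbouring sensors share disturbances, and asset prices share risk factors. For changepoint estimation this can be a great advantage, since a shift that is invisible in each series may be obvious in a contrast that cancels the shared noise. With complete data one contrast serves at every time point. With missing data the available contrasts vary from one time point to the next, and in high dimensions the same set of coordinates may never be observed twice.

\citet{FWS} studied a sparse change in mean when each coordinate has its own observation probability $q_j$. For covariance matrix $\sigma^2I_p$, they showed that a projection of their MissCUSUM transformation locates the change at a nearly optimal rate under suitable conditions. They closed by discussing a general covariance matrix $\Sigma$, noting the difficulty of estimating it and suggesting remedies for diagonal and Toeplitz structure. Here we ask what can be done with no structure at all. How strong must a change be for us to locate it as accurately as if the dependence were known?

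The answer depends on the missingness through
\begin{equation}\label{eq:sm}
s:=\sum_{j=1}^p q_j\qquad\text{and}\qquad m:=\sum_{j=1}^p(1-q_j).
\end{equation}
For Gaussian data that are independent over time, the oracle error is of order $1/\I$, with $\I$ defined in~\eqref{eq:I}. Suppose that the change affects $k$ coordinates and lies at distance $n\tau$ from the nearer end of the series. We show that the oracle error is attainable when
\begin{equation}\label{eq:threshold}
\I\ \gtrsim\ \frac{k}{n\tau}+\frac{p+sm}{n}\qquad\text{up to logarithmic factors}.
\end{equation}
This condition cannot be weakened by more than logarithmic factors if $\sum_jq_j(1-q_j)\geq C\log n$, $n\min_jq_j\geq\max(s,1/\tau)$ and $k\geq p/(2s)$. The product $sm$ appears only when missingness and unknown dependence occur together, and it can be very large. Consider a change in a single coordinate, in the middle third of the series, with $\I$ of constant order. With complete data, $n$ of order $p\log p$ suffices for every $\Sigma$. If each entry is lost with probability $0.01$, then in the worst case $n$ must be of order at least $p^2/\log p$, even to detect a change whose size and coordinate are known.

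Section~\ref{sec:method} describes our methodology. Its main ingredient estimates the submatrices $\Sigma_S$, up to a constant factor in the positive semi-definite order, for most sets $S$ of observed coordinates. To do this we treat the missing entries in about $s$ columns as parameters, which is the source of the product $sm$. Section~\ref{sec:theory} gives the upper bound (Theorem~\ref{thm:upper}) and the lower bounds (Theorem~\ref{thm:lower}). It also gives a guarantee for a polynomial-time estimator (Theorem~\ref{thm:poly}), which meets~\eqref{eq:threshold} for polynomially bounded parameters when $s\asymp p$ and $\tau\geq1/(1+m)$. Section~\ref{sec:ext} discusses extensions. Proofs are in Section~\ref{sec:proofs}, and auxiliary lemmas are in the Appendix.

For complete data, sparse changes in mean are treated by \citet{WS}, and \citet{LGS} obtain minimax testing rates, including results under spatial dependence. With missing data, \citet{XHW} track a changing submanifold, \citet{LKB} study changes in graphical models, and \citet{LC}, who also review recent work, develop graph-based permutation tests. None of these determines the cost of an unknown covariance matrix under missingness. In related problems, \citet{Lounici} bounds the additive error of covariance estimation from incomplete data, which does not control the low-variance contrasts that matter here. \citet{CZ} treat sparse discriminant analysis with missing data and bounded eigenvalues, while \citet{Ayme} fit a separate regression to each pattern of missingness, at a cost that can be exponential in the dimension.

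Several of our tools have earlier sources. Estimation by pairwise tests follows \citet{Birge} and \citet{BBS}. The polynomial-time method combines the recursive preconditioning that \citet{KLSU} use for private covariance estimation with a leave-one-out leverage argument in the spirit of \citet{FW}. The lower bound borrows the idea of threshold secret sharing \citep{Shamir}. It is also related to the observation of \citet{PBN} that a subspace is identified slowly when each column reveals few constraints.

We end with some notation. Write $[n]:=\{1,\ldots,n\}$ and $a\wedge b:=\min(a,b)$. For $S\subseteq[p]$, $u_S$ is a subvector and $M_S$ a principal submatrix. The positive semi-definite order is $\preceq$, the pseudo-inverse of $A$ is $A^+$, and $\|A\|_{\mathrm{op}}$ and $\|A\|_{\mathrm F}$ are its operator and Frobenius norms. The number of non-zero entries of $u$ is $\|u\|_0$, and $Pf:=\int f\,dP$. The letters $c,C$ denote positive universal constants that may change between appearances, while $C_0$ is a fixed, sufficiently large universal constant.

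\section{Methodology}\label{sec:method}

Let $X_1,\ldots,X_n$ be independent, with $X_t\sim N_p(\mu^{(1)},\Sigma)$ for $t\leq z$ and $X_t\sim N_p(\mu^{(2)},\Sigma)$ for $t>z$. Here $z\in[n-1]$, $\Sigma$ is positive definite and $\theta:=\mu^{(2)}-\mu^{(1)}\neq0$. Put $\tau:=\min(z,n-z)/n$. The $j$th coordinate of $X_t$ is observed with probability $q_j\in(0,1]$, independently of everything else. The set $S_t$ of coordinates observed at time $t$ is its \emph{pattern}, and $S$ denotes an independent copy of $S_1$. We see the columns $Y_t:=(S_t,(X_t)_{S_t})$, whose law is $P_1$ before the change and $P_2$ after it. For simplicity, our estimators take $n$ to be a multiple of six. Define
\begin{equation}\label{eq:I}
\|u\|_S^2:=u_S^\top\Sigma_S^{-1}u_S\qquad\text{and}\qquad\I:=\E\bigl(1\wedge\|\theta\|_S^2\bigr),
\end{equation}
with $\|u\|_\emptyset:=0$.

A fixed projection of the zero-filled data can lose almost all of this information. The statistic $\sum_{j\in S_t}w_j(X_{j,t}-\mu_j^{(1)})$ changes in mean by $\sum_jw_jq_j\theta_j$, and its pre-change variance is at least $\sum_jw_j^2q_j(1-q_j)\Sigma_{jj}$. Take $p\geq2$, $q_j\equiv1/2$, $\theta=(1,0,\ldots,0)^\top$ and $\Sigma=I_p+L^2\mathbf 1\mathbf 1^\top$. The squared signal-to-noise ratio is then at most $1/(1+L^2)$ for every $w$. Yet $\I\geq1/8$, because the difference of the first two coordinates is available a quarter of the time. We therefore let the projection depend on the pattern.

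\subsection{Scores}

A \emph{working covariance} $M$ assigns a positive semi-definite matrix $M_S$ to each pattern. Any positive semi-definite $p\times p$ matrix defines one through its submatrices. Fix $\gamma:=10^{-4}$. For $a,b\in\R^p$, let $w:=M_S^{-1}(b-a)_S$ and $d:=(w^\top M_Sw)^{1/2}$, and define the score
\[
\psi_{a,b,M}(S,x):=\gamma\,\frac{\lfloor n(d\wedge1)\rfloor}{n}\,\sgn\Bigl\{w^\top\Bigl(x-\frac{a_S+b_S}{2}\Bigr)\Bigr\}.
\]
The score is zero if $S$ is empty or $M_S$ is singular. Thus each column casts a bounded vote between the means $a$ and $b$, weighted by how informative its pattern appears to be. For $B\subseteq[n]$, we measure the evidence given by a score $f$ through
\[
V_B(f):=\sum_{t\in B}\bigl\{f(Y_t)-3f(Y_t)^2\bigr\}.
\]

\subsection{Learning the dependence from a pilot block}

Consider a stretch of data with no change. If we could see a \emph{pilot block} of about $s$ columns in full, then their sample covariance matrix would approximate $\Sigma_S$ for nearly every pattern $S$, even though it might be singular as a $p\times p$ matrix. The block has only about $sm$ missing entries. We search over their values and compare the resulting candidates on the remaining data.

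For two candidates $\beta=(a,M)$ and $\beta'=(b,M')$, the score $\chi_{\beta,\beta'}$ looks for directions in which $M'$ predicts much more variance than $M$. It is zero if $S$ is empty or $M'_S$ is singular, and it equals $\gamma$ if $M_S$ alone is singular. Otherwise, with $A:=M_S^{-1}M'_S$,
\begin{equation}\label{eq:chi}
\chi_{\beta,\beta'}(S,x):=\gamma\,\mathbbm 1_{\{\tr A^{p+1}\geq10^4\tr A^p\}}\sgn\bigl\{(x-a_S)^\top A^pM_S^{-1}(x-a_S)-100\tr A^p\bigr\}.
\end{equation}

\begin{algorithm}[ht]
\caption{Pilot completion}\label{alg:pilot}
\KwIn{$n/6$ columns, relabelled $Y_1,\ldots,Y_{n/6}$}
Set $n_0\leftarrow\lceil C_0(|S_1|+\log n)\rceil\wedge(n/6)$ and $B\leftarrow\{n_0+1,\ldots,n/6\}$\;
Let $\mathcal B$ consist of the pairs $(a,M)$ with $a\in\R^p$ and $M=n_0^{-1}\sum_{t\leq n_0}(x_t-a)(x_t-a)^\top$, where each $x_t\in\R^p$ agrees with $X_t$ on $S_t$\;
Choose $\hat\beta=(\hat a,\hat M)$ to minimise, over $\beta=(a,M)\in\mathcal B$,
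\[
T(\beta):=\max_{\beta'=(b,M')\in\mathcal B}\max\bigl\{V_B(\psi_{a,b,M'}),\,V_B(\chi_{\beta,\beta'}),\,V_B(-\chi_{\beta',\beta})\bigr\}
\]\;
\KwOut{$(\hat a,\hat M)$}
\end{algorithm}

The criteria in Algorithms~\ref{alg:pilot} and~\ref{alg:locate} take finitely many values and are semi-algebraic, so optimisers exist and can be chosen measurably.

\subsection{Estimating the changepoint}

Split the columns into a first, second and third subsequence according to whether $t\equiv1,2$ or $0\pmod3$. Apply Algorithm~\ref{alg:pilot} to each half of the first subsequence; at least one half contains no change. For $k\in[p]$, form the dictionary
\begin{equation}\label{eq:dict}
\Psi_k:=\bigl\{\pm\psi_{a,a+u,M}:(a,M)\text{ is one of the two outputs},\ \|u\|_0\leq k\bigr\}.
\end{equation}
Algorithm~\ref{alg:locate} selects a score on the second subsequence and locates the change on the third.

\begin{algorithm}[ht]
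\caption{Score selection and changepoint estimation}\label{alg:locate}
\KwIn{Dictionaries $\Psi_1,\ldots,\Psi_p$; the second and third subsequences}
Set $\lambda\leftarrow C_0\log(np)$. Let $B_N^-$ and $B_N^+$ be the first $N$ and last $N$ times in the second subsequence\;
Choose $(\hat k,\hat\psi,\hat N)$ to maximise $N^{-1}\bigl[\min\{V_{B_N^-}(-\psi),V_{B_N^+}(\psi)\}-\lambda k\bigr]$ over $k\in[p]$, $\psi\in\Psi_k$ and $N\in[n/6]$\;
Choose $\hat t\in\argmin_{0\leq t\leq n/3}\sum_{u=1}^t\hat\psi(Y_{3u})$\;
\KwOut{$\hat z=3\hat t$}
\end{algorithm}

\subsection{A polynomial-time dictionary}\label{sec:polydict}

Suppose now that we know $\kappa\geq1$ such that
\begin{equation}\label{eq:kappa}
\kappa^{-1}I_p\preceq\Sigma\preceq\kappa I_p,\qquad\|\mu^{(1)}\|_2^2\leq\kappa,\qquad\|\mu^{(2)}\|_2^2\leq\kappa.
\end{equation}
Only $\log\kappa$ will enter our bounds. Append to $X_t$ an always-observed coordinate equal to one, giving $\tilde X_t\in\R^{p+1}$ with pattern $\tilde S_t$. Algorithm~\ref{alg:precond} starts from a crude upper bound $G$ on the second moment matrix of $\tilde X_t$ and repeatedly tightens it by least squares in whitened coordinates. It makes no attempt to be accurate on patterns that the data do not cover, and it recognises these patterns from their leverage. The algorithm is run separately for each query pattern $S_0$, with
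\[
\Lambda:=\log(np\kappa),\quad\bar\kappa:=4\kappa^2,\quad J:=\lceil\log_3(2\bar\kappa^2)\rceil,\quad\epsilon:=1/18,\quad\eta:=(C_0\Lambda)^{-2}.
\]
Operators such as $\mathcal Q_t$ below act on symmetric matrices with the trace inner product.

\begin{algorithm}[ht]
\caption{Recursive preconditioning}\label{alg:precond}
\KwIn{Columns $Y_1,\ldots,Y_N$; a query pattern $S_0$}
Set $b_0\leftarrow\lfloor N/J\rfloor$, and abstain if $b_0<C_0(p+\Lambda)$. Form disjoint batches $B_1,\ldots,B_J\subseteq[N]$ of size $b_0$. Declare all indices, including $0$, alive. Set $G\leftarrow\bar\kappa I$\;
\For{$i=1,\ldots,J$}{
Let $B$ be the set of alive indices in $B_i$, and abstain if $|B|<b_0/2$. Call the indices in $\{0\}\cup B_{i+1}\cup\cdots\cup B_J$ \emph{later}\;
Compute the Cholesky factorisation $G=FF^\top$. Let $Q_t$ be the orthogonal projection onto $\{F^\top x:x\text{ is supported on }\tilde S_t\}$, and let $\mathcal Q_t(A):=Q_tAQ_t$\;
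Set $y_t\leftarrow Q_tF^{-1}\tilde X_t$ for $t\in B$, $\mathcal L\leftarrow\sum_{t\in B}\mathcal Q_t$ and $\hat R\leftarrow\mathcal L^+\bigl(\sum_{t\in B}y_ty_t^\top\bigr)$\;
Discard each alive later index $u$ unless $\ran\mathcal Q_u\subseteq\ran\mathcal L$ and $\tr(\mathcal Q_u\mathcal L^+)-\tr(\mathcal Q_u)/|B|\leq\eta$\;\label{step:test}
Find a symmetric $A$ with $\epsilon I\preceq A\preceq2\epsilon^{-J}I$ and $\|Q_u(A-\hat R-3\epsilon I)Q_u\|_{\mathrm{op}}\leq2\epsilon$ for all alive later $u$. Set $G\leftarrow FAF^\top$\;\label{step:sdp}
}
Abstain if $0$ has been discarded\;
\KwOut{$M_{S_0}$, the Schur complement of the appended coordinate in $G_{\tilde S_0}$}
\end{algorithm}

The vector $y_t$ depends only on the observed part of $\tilde X_t$. Step~\ref{step:sdp} is a semi-definite feasibility problem. We list its constraints in lexicographic order of the patterns, and run the ellipsoid method for long enough to succeed whenever the feasible set contains a ball of radius $\epsilon$ \citep{GLS}. If no feasible point is found, we abstain. Abstention means that $M_{S_0}:=0$.

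To build the dictionary, divide the first subsequence into $\lceil\log_2n\rceil$ interleaved replicates, and cut each replicate into four consecutive quarters. For each replicate, obtain a working covariance $M$ from either middle quarter by Algorithm~\ref{alg:precond}. Let $W_t$ be $M_{S_t}^+$, padded with zeros to size $p\times p$. For each $N$ not exceeding the length of the shortest quarter, compute
\begin{equation}\label{eq:gls}
\Bigl(\sum_tW_t\Bigr)^+\sum_tW_tX_t
\end{equation}
over the first $N$ columns of the replicate to get $a$, and over its last $N$ columns to get $b$. Let $\Psi_1=\cdots=\Psi_p$ be the set of all the resulting scores $\psi_{a,b,M}$. There are at most $n$ of them.

\section{Theoretical guarantees}\label{sec:theory}

We begin with the benchmark, which follows from a standard two-point argument.

\begin{proposition}\label{prop:oracle}
Fix $\mu^{(1)},\mu^{(2)},\Sigma$ and $q_1,\ldots,q_p$. For all $z_1<z_2$ in $[n-1]$ and every estimator $\tilde z$,
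\[
\max_{z\in\{z_1,z_2\}}\Pb\bigl\{|\tilde z-z|\geq(z_2-z_1)/2\bigr\}\geq\tfrac14(1-\I)^{2(z_2-z_1)}.
\]
\end{proposition}

So when $1/n\lesssim\I\leq1/2$, even an oracle incurs an error of order $1/\I$. To compare with the isotropic case, let $\Sigma=\sigma^2I_p$ and $W:=\|\theta\|_S^2$. The Cauchy--Schwarz inequality gives $\I\geq\E\{W/(1+W)\}\geq(\E W)^2/\E(W+W^2)$, and hence
\begin{equation}\label{eq:iso}
\frac1\I\leq1+\frac{\sigma^2+\|\theta\|_\infty^2}{\sum_jq_j\theta_j^2}.
\end{equation}
The ratio on the right is the rate in Theorem~2 of \citet{FWS}, without its logarithmic factor.

Our next result concerns Algorithm~\ref{alg:pilot}. Put $K:=4\times10^4$, and call $M$ \emph{adequate} at $S$ if $K^{-1}\Sigma_S\preceq M_S\preceq K\Sigma_S$. Define the risk
\[
\mathcal R_\mu(a,M):=\E\max\bigl\{1\wedge\|a-\mu\|_S^2,\ \mathbbm 1_{\{M\text{ is not adequate at }S\}}\bigr\},
\]
where the expectation is over $S$ only. Let $D:=p+(1+m)(s+\log n)$, so that $D\leq C(p+sm)\log n$.

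\begin{proposition}\label{prop:pilot}
If all $n/6$ input columns of Algorithm~\ref{alg:pilot} have mean $\mu$, then with probability at least $1-C/n$,
\[
\mathcal R_\mu(\hat a,\hat M)\leq\frac{CD\log(np)}{n}.
\]
\end{proposition}

The guarantee is multiplicative, so it controls every contrast supported on $S$, however small its variance. This leads to our main upper bound.

\begin{theorem}\label{thm:upper}
Let $\hat z$ be the output of Algorithm~\ref{alg:locate} with the dictionaries~\eqref{eq:dict}. There is a universal constant $C$ such that, for every positive definite $\Sigma$, if $\|\theta\|_0\leq k\leq p$ and
\[
\I\geq C\log(np)\Bigl(\frac{k}{n\tau}+\frac Dn\Bigr),
\]
then for every $x\geq1$,
\begin{equation}\label{eq:rate}
\Pb\Bigl(|\hat z-z|>\frac{Cx}{\I}\Bigr)\leq2e^{-x}+\frac Cn.
\end{equation}
\end{theorem}

The estimator uses no knowledge of $\Sigma$, $k$, $\tau$, the means or the observation probabilities. There is no lower bound on $\min_jq_j$, and the error in~\eqref{eq:rate} has no logarithmic factor.

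\begin{theorem}\label{thm:poly}
Assume~\eqref{eq:kappa}, and let $\hat z$ be the output of Algorithm~\ref{alg:locate} with the dictionary of Section~\ref{sec:polydict}. It can be computed with a number of real arithmetic operations, including square roots, that is polynomial in $n$, $p$ and $\log\kappa$. There is a universal constant $C$ such that~\eqref{eq:rate} holds for every $x\geq1$ whenever
\[
\I\geq C\Bigl\{\frac{p\log(np)}{n\tau}+\frac{p(1+m)\log^6(np\kappa)}{n}\Bigr\}.
\]
\end{theorem}

If $s\asymp p$, $\tau\geq1/(1+m)$ and $\kappa$ is polynomial in $np$, then the conditions of Theorems~\ref{thm:upper} and~\ref{thm:poly} agree up to logarithmic factors. This includes nearly complete data, where $p(1+m)$ is much smaller than the number of entries of $\Sigma$.

We now turn to lower bounds. Write $v:=\sum_jq_j(1-q_j)=\mathrm{Var}|S|$.

\begin{theorem}\label{thm:lower}
There are universal constants $c,C>0$ such that the following hold for $n\geq2$, with $\mu^{(1)}=0$.

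(a) Suppose that $v\geq C\log n$ and $n\min_jq_j\geq s$. There exist $\theta\in\{0,1\}^p$ with $\|\theta\|_0\leq\lceil p/(2s)\rceil$ and a set $\mathfrak S$ of covariance matrices, each satisfying
\[
I_p\preceq\Sigma\preceq n^{100}I_p\qquad\text{and}\qquad\I\geq c\min\Bigl(1,\frac{sm}{n\log n}\Bigr),
\]
such that for all $z_1<z_2$ in $[n-1]$,
\[
\inf_{\tilde z}\ \sup_{\Sigma\in\mathfrak S}\ \max_{z\in\{z_1,z_2\}}\Pb\bigl\{|\tilde z-z|\geq(z_2-z_1)/2\bigr\}\geq\frac13.
\]
Moreover, for each $z$, every test of no change against the change $\theta$ at $z$ has worst-case error probabilities over $\mathfrak S$ that sum to at least $2/3$.

(b) Let $\Sigma=I_p$, let $T\leq n/3$ be a positive integer, and suppose that $Tq_j\geq1$ for at least $k\geq1$ values of $j$. Let $\delta\in(0,1]$ satisfy $w:=\delta k/T\leq1$. Then
\[
\inf_{\tilde z}\ \sup\ \Pb\Bigl\{|\tilde z-z|\geq\frac12\Bigl\lfloor T\wedge\frac1{9\delta w}\Bigr\rfloor\Bigr\}\geq\frac14,
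\]
where the supremum is over $(\theta,z)$ with $\|\theta\|_0\leq k$, $w/3\leq\I\leq w$ and $n\tau\geq T$.
\end{theorem}

Under the conditions of (a) we have $D\asymp sm$, so the second term in Theorem~\ref{thm:upper} is sharp up to a factor $\log^2n$ for all $k\geq p/(2s)$. Across this range the worst-case error falls from order $n$ to the oracle error. Both means are known in (a), so the whole loss is due to $\Sigma$. Part (b), whose proof is a routine second moment calculation, deals with the first term. When $\I$ is a fraction $\delta$ of $k/(n\tau)$, the error is either of order $n\tau$ or larger than the oracle error by a factor of order $1/\delta$.

These are worst-case statements over $\Sigma$, and the matrices in $\mathfrak S$ describe strong dependence. They are compatible with the results of \citet{FWS}, which allow $p\gg n$ when $\Sigma$ is known to be isotropic.

\section{Extensions}\label{sec:ext}

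The proofs of Proposition~\ref{prop:oracle} and Theorem~\ref{thm:poly} do not use independence of the missingness across coordinates. They hold for any independent and identically distributed patterns that are independent of the data, with $m:=\E(p-|S|)$. This covers, for instance, groups of sensors that fail together. If such patterns satisfy $|S|\leq\bar s$ for a known $\bar s$, then the proof of Theorem~\ref{thm:upper} also applies, with $\bar s$ in place of $|S_1|$ in Algorithm~\ref{alg:pilot} and with $D=p(\bar s+\log n)$.

We do not know whether the threshold $sm/n$ can be reached in polynomial time when $s\ll p$, nor what the exact logarithmic factors are. We have not treated multiple changepoints or temporal dependence. Finally, our constants were chosen to simplify the proofs, and we make no claim about numerical performance.

\section{Proofs of main results}\label{sec:proofs}

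For a class $\mathcal F$ of scores, let $\mathsf g(\mathcal F)$ be the largest number of distinct restrictions of its members to a set of $n$ points. The \emph{margin} of a score is
\[
\mar(\psi):=\min\bigl\{P_1(-\psi-5\psi^2),\,P_2(\psi-5\psi^2)\bigr\}.
\]

\subsection{Proof of Proposition~\ref{prop:oracle}}

The Hellinger affinity of $P_1$ and $P_2$ is $\E e^{-\|\theta\|_S^2/8}\geq1-\I$. The two laws of the data therefore have affinity $\rho\geq(1-\I)^{z_2-z_1}$. The error probabilities of any test between them sum to at least $\rho^2/2$. Apply this to the test that picks the value nearer to $\tilde z$.\qed

\subsection{Proof of Proposition~\ref{prop:pilot}}

Since $\mathcal R_\mu\leq1$, we may assume that $D/n$ is smaller than any given universal constant.

\emph{Step 1: a good candidate.} By Bernstein's inequality,
\begin{equation}\label{eq:size}
\Pb\bigl(\bigl||S|-s\bigr|>s/2+5\log n\bigr)\leq2n^{-3}.
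\end{equation}
Apply this to $S_1$, and apply Bernstein's inequality again to the number of missing entries in the first $\lceil C(s+\log n)\rceil$ columns. With probability at least $1-C/n$, the number $m_0$ of missing entries in the pilot block and its length $n_0$ satisfy
\[
C_0(2s+5\log n)/25\leq n_0\leq C(s+\log n),\qquad m_0\leq CD,\qquad|B|\geq n/12.
\]
Let $\beta^*=(\mu,M^*)\in\mathcal B$ be the candidate with $a=\mu$ and $x_t=X_t$. Call $S$ \emph{regular} if $\Sigma_S/2\preceq M^*_S\preceq2\Sigma_S$. Given all the patterns, $n_0M^*_S$ is a Wishart matrix with $n_0$ degrees of freedom. The singular values of a standard Gaussian $n_0\times l$ matrix lie in $[\sqrt{n_0}-\sqrt l-x,\sqrt{n_0}+\sqrt l+x]$ with probability at least $1-2e^{-x^2/2}$ \citep{DS}. For $C_0$ large, each fixed $S$ with $|S|\leq2s+5\log n$ is thus regular with conditional probability at least $1-n^{-3}$. By~\eqref{eq:size} and Markov's inequality, outside a further event of probability $C/n$,
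\begin{equation}\label{eq:regular}
\Pb(S\text{ is not regular}\mid M^*)\leq1/n.
\end{equation}
From now on we condition on such a pilot block, including its missing entries. The columns in $B$ remain independent, with common law $P$, say.

\emph{Step 2: uniform deviations.} Let $\mathcal F$ consist of all the scores that appear in $T$. They are indexed by $2(m_0+p)$ real parameters, and the entries of $M$ and $M'$ are quadratic in these parameters. On writing inverses through adjugates and determinants, we see that the values of the three scores at a given point are determined by the signs of at most $Cn$ polynomials of degree at most $Cp^2$. Lemma~\ref{lem:signs} gives $\log\mathsf g(\mathcal F)\leq CD\log(np)$. By Lemma~\ref{lem:dev}, with probability at least $1-2/n$, every $f\in\mathcal F$ satisfies
\begin{equation}\label{eq:unif}
|B|P(f-5f^2)-\Delta\leq V_B(f)\leq|B|Pf+\Delta,\qquad\text{where }\Delta:=CD\log(np).
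\end{equation}

\emph{Step 3: the variance scores.} Say that $\chi_{\beta,\beta'}$ is \emph{active} at $S$ if $M_S$ alone is singular or if the indicator in~\eqref{eq:chi} equals one. We claim that for regular $S$ and any $\beta\in\mathcal B$,
\begin{equation}\label{eq:drift}
\E(\chi_{\beta^*,\beta}\mid S)\leq-\frac\gamma2\mathbbm 1_{\{\chi_{\beta^*,\beta}\text{ active}\}},\qquad
\E(\chi_{\beta,\beta^*}\mid S)\geq\frac\gamma2\mathbbm 1_{\{\chi_{\beta,\beta^*}\text{ active}\}}.
\end{equation}
Only the active, non-singular case needs proof. In the notation of~\eqref{eq:chi}, $Q:=A^pM_S^{-1}$ is symmetric and positive definite, with $\tr(QM_S)=\tr A^p$ and $\tr(QM'_S)=\tr A^{p+1}$. If the first candidate is $\beta^*$, then the quadratic form has mean $\tr(Q\Sigma_S)\leq2\tr A^p$. It therefore reaches $100\tr A^p$ with probability at most $1/50$. If the second candidate is $\beta^*$, then $\tr(Q\Sigma_S)\geq\frac12\tr A^{p+1}\geq5000\tr A^p$. By Lemma~\ref{lem:gauss}(a), the form is then at most $100\tr A^p$ with probability at most $(e/50)^{1/2}<1/4$. This proves~\eqref{eq:drift}.

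\emph{Step 4: conclusion.} For all $b$ and $M'$ we have $P\psi_{\mu,b,M'}\leq0$, because the Gaussian variable inside the sign has mean $-d^2/2$. Together with \eqref{eq:regular}--\eqref{eq:drift}, this gives $T(\hat\beta)\leq T(\beta^*)\leq1+\Delta$. Taking $\beta'=\beta^*$ in the definition of $T(\hat\beta)$, we deduce from~\eqref{eq:unif} that
\[
P(f-5f^2)\leq C\Delta/n\qquad\text{for }f\in\bigl\{\psi_{\hat a,\mu,M^*},\ \chi_{\hat\beta,\beta^*},\ -\chi_{\beta^*,\hat\beta}\bigr\}.
\]
For the first score, Lemma~\ref{lem:margin} with $(\hat a,\mu)$ in place of $(\mu^{(1)},\mu^{(2)})$ yields $\E(1\wedge\|\hat a-\mu\|_S^2)\leq C\Delta/n$. For the other two, \eqref{eq:regular}, \eqref{eq:drift} and $\gamma/2-5\gamma^2\geq\gamma/4$ show that each is active with probability at most $C\Delta/n$.

Suppose that $S$ is non-empty and regular, and that neither score is active. Then $\hat M_S$ is non-singular. If $A$ has at most $p$ eigenvalues, all positive, H\"older's inequality gives
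\[
\frac{\tr A^{p+1}}{\tr A^p}\geq\Bigl(\frac{\tr A^{p+1}}{p}\Bigr)^{1/(p+1)}\geq\frac{\lambda_{\max}(A)}2.
\]
Hence $M_S^*\preceq2\times10^4\hat M_S$ and $\hat M_S\preceq2\times10^4M^*_S$, so $\hat M$ is adequate at $S$.\qed

\subsection{Proof of Theorem~\ref{thm:upper}}

The following result is used for both upper bounds.

\begin{proposition}\label{prop:select}
Let the dictionaries be fixed, with scores bounded in absolute value by $\gamma$ and with $4\log\{n^2p^2\mathsf g(\Psi_l)\}\leq\lambda l$ for all $l\in[p]$. Suppose that some $\psi_*\in\Psi_k$ has $\mar(\psi_*)\geq2\alpha$, where $\alpha\geq12\lambda k/(n\tau)$. Then for every $x>0$,
\[
\Pb(|\hat z-z|>3x/\alpha+2)\leq2e^{-x}+4/n.
\]
\end{proposition}

\begin{proof}
Apply Lemma~\ref{lem:dev} with $\zeta=(np)^{-2}$ to $-\Psi_l$ on $B_N^-$ and to $\Psi_l$ on $B_N^+$, for all $l$ and $N$. With probability at least $1-4/n$, all the resulting bounds hold, with remainder at most $\lambda l$.

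For $N=\lfloor n\tau/3\rfloor\geq n\tau/6$, the two blocks lie on opposite sides of the change. The criterion at $(k,\psi_*,N)$ is thus at least $2\alpha-2\lambda k/N\geq\alpha$. The same lower bound holds at the maximiser, so
\[
\bar P^-(-\hat\psi-\hat\psi^2)\geq\alpha\qquad\text{and}\qquad\bar P^+(\hat\psi-\hat\psi^2)\geq\alpha,
\]
where $\bar P^\pm$ is the average law of the columns in $B_{\hat N}^\pm$. These blocks are disjoint, so $\bar P^-=P_1$ or $\bar P^+=P_2$. In the second case $P_2(-\hat\psi-\hat\psi^2)<0$, and $\bar P^-$ is a mixture of $P_1$ and $P_2$. The first case is symmetric. In either case it follows that
\[
P_1(-\hat\psi-\hat\psi^2)\geq\alpha\qquad\text{and}\qquad P_2(\hat\psi-\hat\psi^2)\geq\alpha.
\]
Since $e^y\leq1+y+y^2$ for $|y|\leq1$, both $P_1e^{\hat\psi}$ and $P_2e^{-\hat\psi}$ are at most $e^{-\alpha}$.

Now condition on $\hat\psi$, which is independent of the third subsequence, and put $t_0:=\lfloor z/3\rfloor$. The process $\exp\{\alpha h-\sum_{u=t_0+1}^{t_0+h}\hat\psi(Y_{3u})\}$ is a supermartingale in $h$ that starts at one. If $\hat t-t_0\geq x/\alpha$, then it reaches $e^x$ at $h=\hat t-t_0$. By the maximal inequality this has probability at most $e^{-x}$. The same argument applies to the left of $t_0$, and $|\hat z-z|\leq3|\hat t-t_0|+2$.
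\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Fix $(a,M)$ and a support for $u$ in~\eqref{eq:dict}. The value of the score at a point is determined by the signs of $n+1$ quadratic polynomials in $u$. Lemma~\ref{lem:signs} gives $\mathsf g(\Psi_l)\leq4\{16epn(n+1)\}^l$, so the complexity condition of Proposition~\ref{prop:select} holds for $C_0$ large.

By Proposition~\ref{prop:pilot}, with probability at least $1-C/n$, one of the two outputs $(a,M)$ satisfies $\mathcal R_{\mu^{(i)}}(a,M)\leq CD\log(np)/n$ for $i=1$ or $i=2$. If $i=1$, take $\psi_*=\psi_{a,a+\theta,M}$. If $i=2$, take $\psi_*=\psi_{a-\theta,a,M}=-\psi_{a,a-\theta,M}$. Then $\psi_*\in\Psi_k$, and the two means in $\psi_*$ have the same estimation error. Lemma~\ref{lem:margin} and the condition on $\I$ give $\mar(\psi_*)\geq c_0\I/2$. Apply Proposition~\ref{prop:select} with $\alpha=c_0\I/4$, conditionally on the first subsequence, and recall that $\I\leq1$.
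\end{proof}

\subsection{Proof of Theorem~\ref{thm:poly}}

\begin{proposition}\label{prop:precond}
Assume~\eqref{eq:kappa}. Apply Algorithm~\ref{alg:precond} to $N\leq n$ columns from one side of the change and to an independent pattern $S_0$. It abstains with probability at most $Cp(1+m)\Lambda^5/N$. The probability that it does not abstain and yet violates $\Sigma_{S_0}\preceq M_{S_0}\preceq2\Sigma_{S_0}$ is at most $n^{-3}$.
\end{proposition}

\begin{proof}
Since $J\leq C\Lambda$, the result is trivial if $b_0<C_0(p+\Lambda)$, so assume otherwise. Let $\mu$ be the common mean and let $\Gamma:=\E\tilde X_t\tilde X_t^\top$. Then $\Gamma=U\,\mathrm{diag}(1,\Sigma)\,U^\top$ with $U=\bigl(\begin{smallmatrix}1&0\\\mu&I\end{smallmatrix}\bigr)$. Both $U$ and $U^{-1}$ have operator norm at most $2\sqrt\kappa$, so $\bar\kappa^{-1}I\preceq\Gamma\preceq\bar\kappa I$.

\emph{Step 1: one round.} Condition on all the patterns and on the earlier batches. Suppose that $\Gamma_{\tilde S_t}\preceq G_{\tilde S_t}$ for all alive indices $t$ that are in $B_i$ or are later; this is true initially. Put $R:=F^{-1}\Gamma F^{-\top}$ and $b:=|B|$. For $t\in B$, the vector $y_t$ is Gaussian with second moment matrix $Q_tRQ_t\preceq Q_t$.

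A Gaussian vector $y$ with mean $\nu$ and covariance $V$ satisfies, for symmetric $A$,
\[
\mathrm{Var}(y^\top Ay)=2\tr\{(AV)^2\}+4\nu^\top AVA\nu\leq2\tr\bigl[\{A(V+\nu\nu^\top)\}^2\bigr].
\]
Thus $\mathrm{Var}(y_t^\top Ay_t)\leq2\|Q_tAQ_t\|_{\mathrm F}^2$. The random matrix $\Xi:=\sum_{t\in B}(y_ty_t^\top-Q_tRQ_t)$ therefore lies in $\ran\mathcal L$ and has mean zero and covariance operator at most $2\mathcal L$.

Let $\Pi$ be the projection onto $\ran\mathcal L$, and let $\mathcal K:=\mathcal L^+-\Pi/b$. The eigenvalues of $\mathcal L$ lie in $[0,b]$, so $0\preceq\mathcal K\mathcal L\mathcal K\preceq\mathcal K$. If $u$ survives Step~\ref{step:test}, then $\mathcal Q_u\Pi=\mathcal Q_u$, so
\begin{equation}\label{eq:split}
\mathcal Q_u(\hat R-R)=\mathcal Q_u(\Xi)/b+\mathcal Q_u\mathcal K(\Xi).
\end{equation}
We bound the first term in operator norm and the second in Frobenius norm. For a unit vector $e$, the variables $(e^\top y_t)^2$ are independent with bounded sub-exponential norm. Bernstein's inequality on a $1/4$-net of the sphere, together with $b\geq C_0(p+\Lambda)/2$, gives $\|\Xi/b\|_{\mathrm{op}}\leq\epsilon/2$ with probability at least $1-e^{-10\Lambda}$. Next,
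\[
\E\|\mathcal Q_u\mathcal K(\Xi)\|_{\mathrm F}^2\leq2\tr(\mathcal Q_u\mathcal K\mathcal L\mathcal K)\leq2\tr(\mathcal Q_u\mathcal K)\leq2\eta.
\]
A polynomial of degree at most two in Gaussian variables has $L^r$ norm at most $r-1$ times its $L^2$ norm for $r\geq2$ \citep[Theorem~5.10]{Janson}. By Minkowski's inequality, the same is true of the Euclidean norm of a vector of such polynomials. Taking $r=10\Lambda$, we find that $\|\mathcal Q_u\mathcal K(\Xi)\|_{\mathrm F}\leq10e\Lambda\sqrt{2\eta}\leq\epsilon/2$ with probability at least $1-e^{-10\Lambda}$.

Outside an event of probability $(N+2)e^{-10\Lambda}$, then, \eqref{eq:split} gives $\|Q_u(\hat R-R)Q_u\|_{\mathrm{op}}\leq\epsilon$ for every surviving $u$. Each earlier update was at least $\epsilon$ times its predecessor, so $0\preceq R\preceq\epsilon^{-J}I$. The feasible set in Step~\ref{step:sdp} thus contains the ball of radius $\epsilon$ about $R+3\epsilon I$, and the ellipsoid method succeeds. Any feasible $A$ satisfies $0\preceq Q_u(A-R)Q_u\preceq6\epsilon Q_u$. For the updated matrix $G':=FAF^\top$, this says that
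\begin{equation}\label{eq:contract}
\Gamma_{\tilde S_u}\preceq G'_{\tilde S_u}\preceq\Gamma_{\tilde S_u}+G_{\tilde S_u}/3.
\end{equation}

\emph{Step 2: accuracy.} By induction, the conclusions of Step 1 hold in every executed round, outside an event of probability $J(N+2)e^{-10\Lambda}\leq n^{-3}$. If the algorithm does not abstain, then iterating~\eqref{eq:contract} gives
\[
\Gamma_{\tilde S_0}\preceq G_{\tilde S_0}\preceq\tfrac32\Gamma_{\tilde S_0}+3^{-J}\bar\kappa I\preceq2\Gamma_{\tilde S_0}.
\]
The Schur complement is monotone and positively homogeneous, and that of $\Gamma_{\tilde S_0}$ is $\Sigma_{S_0}$. This proves the second claim.

\emph{Step 3: few patterns fail the leverage test.} Fix $G$ and any $b+1\geq4$ patterns. Let $\mathcal L_*$ be the sum of their operators $\mathcal Q_t$. The eigenvalues $h$ of $\mathcal Q_t\mathcal L_*^+\mathcal Q_t$ on $\ran\mathcal Q_t$ lie in $[1/(b+1),1]$. Let $f_t\geq0$ be the sum of $h-1/(b+1)$ over these eigenvalues. The symmetric matrices have dimension $\binom{p+2}2$, and $\tr\mathcal Q_t=\binom{|S_t|+2}2$. Hence
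\begin{equation}\label{eq:excess}
\sum_tf_t=\mathrm{rank}(\mathcal L_*)-\frac1{b+1}\sum_t\tr\mathcal Q_t\leq\frac{p+1}{b+1}\sum_t(p-|S_t|).
\end{equation}
Suppose that $f_t\leq\eta/4$. Then every $h\leq1/2$, so $\mathcal L_*-\mathcal Q_t$ has the same range as $\mathcal L_*$. By the Woodbury identity, the eigenvalues of $\mathcal Q_t(\mathcal L_*-\mathcal Q_t)^+\mathcal Q_t$ on $\ran\mathcal Q_t$ are $h/(1-h)$. This map is 4-Lipschitz on $[0,1/2]$ and sends $1/(b+1)$ to $1/b$. Hence $t$ passes the test in Step~\ref{step:test} against the other $b$ patterns. The number of patterns that fail is therefore at most $4/\eta$ times the right-hand side of~\eqref{eq:excess}.

\emph{Step 4: abstention.} Fix a round $i$ and a later index $u$. For $t\in B_i\cup\{u\}$, let $E_t$ be the event that round $i$ is reached, that $t$ and at least $b_0/2$ other members of $B_i\cup\{u\}$ are then alive, and that $t$ fails the test against these other alive members. The earlier rounds treat the patterns in $B_i\cup\{u\}$ symmetrically, so the events $E_t$ are equally likely. By Step 3,
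\[
\Pb(E_u)=\frac{\E\sum_t\mathbbm 1_{E_t}}{b_0+1}\leq\frac{8(p+1)m}{\eta b_0}=:\zeta.
\]
So each index is discarded with probability at most $J\zeta$. By Markov's inequality, a given batch loses half of its members with probability at most $2J\zeta$. The probability of abstention is at most $3J^2\zeta+n^{-3}\leq Cp(1+m)\Lambda^5/N$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:poly}]
The estimator makes polynomially many calls to Algorithm~\ref{alg:precond}. Each call uses linear algebra in dimension $O(p^2)$ and $J$ runs of the ellipsoid method, in which the logarithm of the ratio of outer to inner radius is $O(J+\log p)$. This proves the claim about computation.

Fix a replicate. Let $M$ come from a middle quarter that contains no change, and let $N:=\lfloor n\tau/(12\lceil\log_2n\rceil)\rfloor\geq cn\tau/\log n$. The first $N$ columns of the replicate, which we relabel $1,\ldots,N$, precede the change and are independent of $M$. Let $S_0$ be an independent pattern, and put
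\[
W:=\sum_{t=1}^NW_t,\qquad h_0:=\tr\{W_0(W+W_0)^+\}.
\]
By exchangeability, $\E h_0\leq p/(N+1)$.

By Proposition~\ref{prop:precond}, outside an event of probability $n^{-2}$, each of $S_0,\ldots,S_N$ either leads to abstention or satisfies $\Sigma_{S_t}\preceq M_{S_t}\preceq2\Sigma_{S_t}$. Condition on $M$ and on such patterns. Suppose that $S_0$ does not lead to abstention and that $h_0\leq1/2$. Then $W\succeq(W+W_0)/2$, so $W_0W^+W=W_0$, and also $W_t\Sigma W_t\preceq W_t$. The estimate $a$ from~\eqref{eq:gls} therefore satisfies
\[
\E\|a-\mu^{(1)}\|_{S_0}^2\leq2\,\E\bigl\{(a-\mu^{(1)})^\top W_0(a-\mu^{(1)})\bigr\}\leq2\tr(W_0W^+)\leq4h_0.
\]
If $h_0>1/2$, then the truncated loss is again at most $4h_0$. The same argument applies to $b$. Unconditionally,
\[
\E\bigl\{\mathcal R_{\mu^{(1)}}(a,M)+\mathcal R_{\mu^{(2)}}(b,M)\bigr\}\leq C\Bigl\{\frac{p\log n}{n\tau}+\frac{p(1+m)\Lambda^6}n\Bigr\}\leq\frac{c_0\I}8.
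\]
By Markov's inequality and Lemma~\ref{lem:margin}, $\mar(\psi_{a,b,M})\geq c_0\I/2$ with probability at least $1/2$. The replicates are independent, so the dictionary contains such a score with probability at least $1-1/n$. Apply Proposition~\ref{prop:select} with $k=1$ and $\alpha=c_0\I/4$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

In part (a), the change is hidden by a large noise factor, which can be cancelled using any one of about $m/\log n$ \emph{probe} rows. Using a probe requires knowledge of about $s$ of its factor loadings. A further layer of noise masks each probe, except at times too few for those loadings to be learned.

\begin{proof}[Proof of (a)]
The assumptions imply that $n\geq p$ and $s,m\geq v\geq C\log n$. Taking $C$ large makes all of these quantities large. Terms written $o(1)$ tend to zero as $n\to\infty$, uniformly in the other parameters.

\emph{Step 1: assigning roles to rows.} Order the rows so that $q_1\geq\cdots\geq q_p$. Let $\mathcal C$ be the shortest initial segment with $\sum_{j\in\mathcal C}q_j\geq1/2$, and let $\theta$ be its indicator vector. Then $|\mathcal C|\leq\lceil p/(2s)\rceil\leq p/2$, so that $\sum_{\mathcal C}(1-q_j)\leq m/2$, and also $\sum_{\mathcal C}q_j\leq3/2$.

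Deal the other rows cyclically into three sets $\mathcal A,\mathcal H,\mathcal J$. Each of the sequences $q_j$, $q_j(1-q_j)$ and $1-q_j$ lies in $[0,1]$ and has total variation at most one, so its sums over the three sets differ by at most two. Hence
\[
\sum_{\mathcal A}q_j\geq s/4,\qquad\sum_{\mathcal H}q_j(1-q_j)\geq v/4,\qquad\sum_{\mathcal J}(1-q_j)\geq m/8.
\]
Choose $g\geq cv/\log n$ disjoint subsets $H_1,\ldots,H_g$ of $\mathcal H$, each with $\sum_{H_i}q_j(1-q_j)\geq20\log n$.

The rows with $q_j>16v/m$ contribute at most $m/16$ to $\sum_j(1-q_j)$. So at least $m/16$ rows of $\mathcal J$ have $1/n\leq q_j\leq16v/m$. By dyadic pigeonholing, there is $\bar q$ with $s/n\leq\bar q\leq1\wedge(16v/m)$ such that at least $cm/\log n$ rows of $\mathcal J$ have $q_j\in[\bar q/2,\bar q]$. Place as many of these rows as possible in disjoint sets $J_1,\ldots,J_g$ of size at most $\lceil1/\bar q\rceil$, and call the placed rows probes. Then $\sum_{J_i}q_j\leq2$. Since $g/\bar q\geq cm/\log n$, the number of probes is at least $cm/\log n$.

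\emph{Step 2: choosing thresholds.} Let $r:=\lfloor s/8\rfloor$ and $\pi:=e^{-8}r/(n\bar q)\in(1/n,1)$. Write $T_i(\ell):=\Pb(|S\cap H_i|\geq\ell)$, and let $\ell_i$ be the least $\ell$ with $T_i(\ell)\leq\pi$. By Lemma~\ref{lem:tail},
\begin{equation}\label{eq:tails}
T_i(\ell_i)\geq\pi/4\qquad\text{and}\qquad T_i(\ell_i-l)\leq4^l\pi\quad\text{for all integers }l\geq0.
\end{equation}
In particular, $1\leq\ell_i\leq|H_i|$.

Say that a probe $j\in J_i$ is \emph{exposed} at time $t$ if $j\in S_t$ and $|S_t\cap(H_i\cup J_i)|>\ell_i$. By~\eqref{eq:tails}, this has probability at most
\[
\bar q\pi\,\E4^{|S\cap J_i|}\leq e^6\bar q\pi=e^{-2}r/n.
\]
A given probe is thus exposed $r$ or more times with probability at most $e^{-r}\leq n^{-2}$. With probability $1-o(1)$, every probe is exposed fewer than $r$ times.

Call $S$ \emph{informative} if it meets $\mathcal C$, contains at least $r$ rows of $\mathcal A$, and, for some $i$, meets $J_i$ and contains at least $\ell_i$ rows of $H_i$. The three requirements are independent. The first has probability at least $1-e^{-1/2}$, and the second at least $1/2$ by Chebyshev's inequality. The third is a union of independent events, whose probabilities sum to at least $c\pi\bar q\sum_i|J_i|$. Therefore
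\begin{equation}\label{eq:informative}
\Pb(S\text{ is informative})\geq c\min\Bigl(1,\frac{sm}{n\log n}\Bigr).
\end{equation}

\emph{Step 3: the prior.} Let $L:=n^{20}$. Draw independent standard Gaussian loadings $a_j\in\R^r$ for $j\in\mathcal A$, $b_j\in\R^r$ for each probe $j$, and $d_j\in\R^{\ell_i}$ for $j\in H_i\cup J_i$. Given these, let $\xi_t\in\R$, $Z_t\in\R^r$, $U_{i,t}\in\R^{\ell_i}$ and $\varepsilon_{j,t}\in\R$ be independent and standard Gaussian, and set
\[
X_{j,t}=\theta_j\mathbbm 1_{\{t>z\}}+\varepsilon_{j,t}+\begin{cases}
L\xi_t&\text{if }j\in\mathcal C,\\
L^2a_j^\top Z_t&\text{if }j\in\mathcal A,\\
L^2d_j^\top U_{i,t}&\text{if }j\in H_i,\\
L(\xi_t+b_j^\top Z_t+d_j^\top U_{i,t})&\text{if }j\in J_i,\\
0&\text{otherwise.}
\end{cases}
\]
This defines a prior on $\Sigma\succeq I_p$. With prior probability $1-o(1)$, every loading has norm at most $n$, and then $\tr\Sigma\leq n^{100}$.

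Fix an informative $S$. Within it, choose $j_0\in\mathcal C$, a set $\mathcal A'$ of $r$ rows of $\mathcal A$, a probe $j\in J_i$ and a set $H'$ of $\ell_i$ rows of $H_i$. By Lemma~\ref{lem:gauss}(b), with prior probability $1-o(1)$ there are weights $w_u$ such that
\[
\sum_{u\in\mathcal A'}w_ua_u=b_j/L\qquad\text{and}\qquad\sum_{u\in H'}w_ud_u=d_j/L,
\]
with each of the two weight vectors having norm at most $n^6/L\leq1$. All the factors cancel in the contrast $X_{j_0,t}-X_{j,t}+\sum_{u\in\mathcal A'\cup H'}w_uX_{u,t}$. Its variance is at most four and its mean changes by one, so $\|\theta\|_S^2\geq1/4$ by the Cauchy--Schwarz inequality.

By Fubini's theorem and Markov's inequality, $\I$ is at least one eighth of the probability in~\eqref{eq:informative}, with prior probability $1-o(1)$. So the set $\mathfrak S$ of matrices with the two stated properties has prior probability $1-o(1)$.

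\emph{Step 4: hiding the change.} Let $\bar P_z$ be the law of the observed data with the loadings integrated out, and let $\bar P_\emptyset$ be the corresponding law with no change. Condition on the patterns and on all $Z_t$, $a_j$ and $d_j$. The observed entries are then affine functions of the standard Gaussian vector that collects the $\xi_t$, $b_j$, $U_{i,t}$ and $\varepsilon_{j,t}$.

By Step 2, Lemma~\ref{lem:gauss}(b) and a union bound over at most $n+n^2$ matrices, the following hold with probability $1-o(1)$:
\begin{itemize}
\item $\|Z_t\|_2\leq n$ for every $t$;
\item for each probe, the vectors $Z_t$ at its exposure times are the rows of a matrix that has a right inverse of operator norm at most $n^5$;
\item whenever $|S_t\cap(H_i\cup J_i)|\leq\ell_i$, the same is true of the vectors $d_j$ with $j\in S_t\cap(H_i\cup J_i)$.
\end{itemize}
On this event we define a shift of the Gaussian vector. Put $\xi'_t:=\mathbbm 1_{\{t>z\}}/L$. For each probe $j$, choose $b'_j$ with $\|b'_j\|_2\leq n^6/L$ such that
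\[
\xi'_t+Z_t^\top b'_j=0\qquad\text{whenever $j$ is exposed at time $t$.}
\]
If $|S_t\cap(H_i\cup J_i)|>\ell_i$, put $U'_{i,t}:=0$. Otherwise choose $U'_{i,t}$ with $\|U'_{i,t}\|_2\leq2n^{13}/L$ such that
\[
d_j^\top U'_{i,t}=0\ \text{ for }j\in S_t\cap H_i,\qquad d_j^\top U'_{i,t}=-\xi'_t-Z_t^\top b'_j\ \text{ for }j\in S_t\cap J_i.
\]
Adding $(\xi',b',U')$ to $(\xi,b,U)$ raises the rows in $\mathcal C$ by $\mathbbm 1_{\{t>z\}}$ and leaves every other observed entry unchanged. It therefore turns data with no change into data with a change at $z$. The shift depends only on the variables on which we conditioned, and its Euclidean norm is at most $3n^{14}/L=o(1)$. The total variation distance between a standard Gaussian vector and its translate is at most the norm of the shift. Hence $d_{\mathrm{TV}}(\bar P_z,\bar P_\emptyset)=o(1)$, uniformly in $z$.

Conditioning the prior on $\mathfrak S$ moves each mixture by $o(1)$ in total variation. For $C$ large, any two of the resulting mixtures are thus within $1/3$ of each other. Both claims follow by Le Cam's two-point argument.
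\end{proof}

\begin{proof}[Proof of (b)]
On $k$ rows with $Tq_j\geq1$, let $\theta_j=\pm\vartheta_j$ with independent uniform signs, where $\vartheta_j^2:=\delta/(Tq_j)\leq\delta$. Set the other coordinates to zero. Then $\E\|\theta\|_S^2=w$, so $w/3\leq\I\leq w$ by~\eqref{eq:iso}. Let $h:=\lfloor T\wedge(9\delta w)^{-1}\rfloor$, $z_2:=n-T$ and $z_1:=z_2-h\geq T$.

The rows are independent under the mixtures corresponding to $z_1$ and $z_2$. In a signal row $j$, the likelihood ratio of the first mixture to the second has second moment $\E\exp(N_j\vartheta_j^2\sigma\sigma')$ under the second. Here $N_j\sim\mathrm{Bin}(h,q_j)$ is independent of $(\sigma,\sigma')$, which are two conditionally independent draws from the posterior of the sign given the last $T$ columns.

Suppose that those columns contain $l$ observations of row $j$, with sum $\Sigma_j^*$. The posterior mean of the sign is $\tanh(\vartheta_j\Sigma_j^*)$, whose second moment given $l$ is at most $1\wedge(l\vartheta_j^2+l^2\vartheta_j^4)\leq2l\vartheta_j^2$. Hence $\E\sigma\sigma'\leq2\delta$. With $x:=\delta h/T\leq\delta$, we also have $\E e^{\pm N_j\vartheta_j^2}\leq e^{\pm x+\delta x}$. The second moment for row $j$ is therefore at most
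\[
e^{\delta x}(\cosh x+2\delta\sinh x)\leq e^{\delta x}(1+x^2+4\delta x)\leq e^{6\delta x}.
\]
The product over the $k$ rows is at most $e^{6\delta wh}\leq e^{2/3}<2$. The two mixtures are thus within $1/2$ in total variation, and the result follows.
\end{proof}

\appendix
\section{Auxiliary lemmas and proofs}

The first lemma uses symmetrisation with a quadratic offset, as in \citet{LRS}.

\begin{lemma}\label{lem:dev}
Let $B\subseteq[n]$ with $|B|\leq n/2$, and let $\bar P$ be the average law of the columns in $B$. Let $\mathcal F$ be a fixed class of scores bounded in absolute value by $1/4$, let $\zeta>0$ and put $\Delta:=4\log\{\mathsf g(\mathcal F)/\zeta\}$. With probability at least $1-2\zeta$, every $f\in\mathcal F$ satisfies
\[
|B|\bar P(f-5f^2)-\Delta\leq V_B(f)\leq|B|\bar P(f-f^2)+\Delta.
\]
\end{lemma}

\begin{proof}
Let $\mathcal G$ be either $\{f-2f^2:f\in\mathcal F\}$ or $\{4f^2-f:f\in\mathcal F\}$. Write $g_t:=g(Y_t)$ and $g'_t:=g(Y'_t)$, where $(Y'_t)$ is an independent copy of the data, and let $(\sigma_t)$ be independent uniform signs. By Jensen's inequality and symmetry,
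\[
\E\sup_{g\in\mathcal G}\exp\sum_{t\in B}\Bigl(\frac{g_t-\E g_t}4-\frac{g_t^2+\E g_t^2}{16}\Bigr)\leq\E\sup_{g\in\mathcal G}\exp\sum_{t\in B}\Bigl(\frac{\sigma_t(g_t-g'_t)}4-\frac{g_t^2+g_t'^2}{16}\Bigr).
\]
Given both samples, the supremum on the right involves at most $\mathsf g(\mathcal F)$ distinct terms. Each has conditional mean at most one, because $\cosh y\leq e^{y^2/2}$. By Markov's inequality, with probability at least $1-\zeta$,
\[
\sum_{t\in B}(g_t-g_t^2/4)\leq|B|\bar P(g+g^2/4)+\Delta\qquad\text{for all }g\in\mathcal G.
\]
For both choices of $\mathcal G$ we have $g^2\leq4f^2$, which gives the two inequalities.
\end{proof}

The next lemma is a weak form of a theorem of \citet{Warren}; see \citet[Corollary~2.1]{GJ}.

\begin{lemma}\label{lem:signs}
A list of $l$ polynomials of degree at most $d\geq1$ in $r$ real variables takes at most $(8edl)^r$ distinct sign vectors in $\{-1,0,1\}^l$.
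\end{lemma}

\begin{lemma}\label{lem:margin}
With $c_0:=\gamma/(6000K)$, for all $a,b\in\R^p$ and every working covariance $M$,
\[
\mar(\psi_{a,b,M})\geq c_0\I-\mathcal R_{\mu^{(1)}}(a,M)-\mathcal R_{\mu^{(2)}}(b,M)-n^{-2}.
\]
\end{lemma}

\begin{proof}
Write $\psi=\psi_{a,b,M}$. By symmetry it suffices to work under $P_2$. If $M$ is not adequate at $S$, we use the bound $\psi-5\psi^2\geq c_0-1$. Otherwise, put
\[
u:=\lfloor n(d\wedge1)\rfloor/n,\qquad\rho:=\max\bigl(\|a-\mu^{(1)}\|_S,\|b-\mu^{(2)}\|_S\bigr),\qquad\bar\rho:=\rho\wedge1.
\]
Suppose that $d>0$. Given $S$, the variable inside the sign is Gaussian, with variance $V\leq Kd^2$ and mean at least $d^2/2-\rho\sqrt V$. With $\Phi$ the standard normal distribution function, its sign has mean at least $2\Phi(d/400-\rho)-1\geq u/600-2\bar\rho$. Hence
\[
\E(\psi-5\psi^2\mid S)\geq\gamma\Bigl(\frac{u^2}{1000}-2u\bar\rho\Bigr)\geq\frac{\gamma u^2}{2000}-\frac{\bar\rho^2}5,
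\]
and this also holds if $d=0$. By the triangle inequality, $\|\theta\|_S\leq\sqrt Kd+2\rho$, so $1\wedge\|\theta\|_S^2\leq3K(u^2+n^{-2}+\bar\rho^2)$. The conditional expectation is therefore at least $c_0(1\wedge\|\theta\|_S^2)-\bar\rho^2-n^{-2}$. Now average over $S$.
\end{proof}

\begin{lemma}\label{lem:gauss}
(a) If $x$ is Gaussian with any mean and with covariance $V\succ0$, and if $Q\succ0$, then $\Pb\{x^\top Qx\leq\delta\tr(QV)\}\leq(e\delta)^{1/2}$ for every $\delta>0$.

(b) If $l\leq l'$ and $l\leq n$, then with probability at least $1-n^{-3}$ a standard Gaussian $l\times l'$ matrix has a right inverse of operator norm at most $n^5$.
\end{lemma}

\begin{proof}
(a) For $y>0$ we have $\E e^{-yx^\top Qx}\leq\det(I+2yQV)^{-1/2}\leq\{2y\tr(QV)\}^{-1/2}$. Apply Markov's inequality with $y=\{2\delta\tr(QV)\}^{-1}$.

(b) The $l$th singular value is at least $l^{-1/2}$ times the smallest distance from a row to the span of the other rows. Each such distance is at most $y$ with probability at most $y$. So the singular value is below $n^{-5}$ with probability at most $l^{3/2}n^{-5}$.
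\end{proof}

\begin{lemma}\label{lem:tail}
Let $n\geq2$, let $N$ be a sum of independent Bernoulli variables with variance $\sigma^2\geq20\log n$, and let $T(\ell):=\Pb(N\geq\ell)$. If $\ell$ is an integer with $T(\ell)>1/n$, then $T(\ell)\leq4T(\ell+1)$.
\end{lemma}

\begin{proof}
Bernstein's inequality gives $\Pb(N\geq\E N+\sigma^2/2)\leq e^{-3\sigma^2/28}\leq1/n$, so $\ell<\E N+\sigma^2/2$. Tilt the law of $N$ by $3^N$. This replaces each success probability $q$ by $3q/(1+2q)\geq q+2q(1-q)/3$. The tilted mean is thus at least $\E N+2\sigma^2/3\geq\ell+2$, since $\sigma^2\geq12$. A sum of independent Bernoulli variables is unimodal, with a mode within one of its mean \citep{Darroch}. The tilted mass function therefore does not decrease from $\ell$ to $\ell+1$, which means that $\Pb(N=\ell)\leq3\Pb(N=\ell+1)\leq3T(\ell+1)$.
\end{proof}

\end{document}
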